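\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\ds}{\mathrm{ds}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}

\title[The minimax gap of Markov chain entropy games]{Markov chain entropy games with a free stationary distribution and the size of their minimax gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

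\begin{document}

\begin{abstract}
In the entropy game of Choi and Wolfer, a probabilist draws a Markov generator $L$ from a finite collection, Nature picks a $\pi$-reversible generator $M$, and the payoff is the $\pi$-weighted divergence $D_f(M\|L)$. A minimax identity holds for every convex $f$, although Nature does not randomize. We determine how far this identity extends when the payoff is unchanged and Nature may pick any reversible generator. The generators in the collection are assumed to share a symmetric, connected support. For strictly convex $f$, the identity holds in all such games if and only if $s\mapsto f(e^s)$ is convex. For the $\alpha$-divergence with $0<\alpha\le 1/2$, the supremum of the ratio of the minimax to the maximin value is exactly $1/(1-\alpha^{\alpha/(1-\alpha)})$. For the Kullback--Leibler and $\chi^2$-divergences, the worst ratio on at most $m$ states is $(\log m)^{1-o(1)}$. The lower bounds on these ratios hold even for uniform $\pi$ and doubly stochastic generators.
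\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns the Markov chain entropy game of \citet{CW23}, and the extent to which its minimax theorem depends on the strategy set given to Nature. The game is specified by a convex function $f$, a collection $\mathcal B=\{L_i\}_{i=1}^n$ of Markov generators on a finite set $\X$, and a positive distribution $\pi$. A probabilist draws $L\in\mathcal B$ from a prior of their choice. Nature deterministically selects a $\pi$-reversible generator $M$ and pays the divergence $D_f(M\|L)$. By \citet[Theorem 3.2]{CW23}, the minimax and maximin values agree, so the Chebyshev radius of $\mathcal B$ equals the largest Bayes risk. For probability measures, identities of this kind go back to \citet{H97} and \citet{GZ06}.

Choi and Wolfer motivate the restriction on Nature by the time-reversibility of physical systems. That motivation calls for detailed balance, but it does not single out $\pi$. We therefore keep the payoff, including its weights $\pi$, and allow Nature to play a generator that is reversible with respect to any positive distribution.

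Both strategy sets occur in the approximation of a single chain. The stationary distribution is prescribed in \citet{NW15}, \citet{CW24} and \citet{DGM25}. It is free in reversible maximum likelihood estimation, which \citet{TWN16} turn into a convex-concave program by duality and a logarithmic change of variables. It is also free in \citet{WW21}, who show that the reversible transition kernels form both an exponential family and a mixture family. These last two results give some reason to hope that the minimax identity survives, even though the set of all reversible generators is not convex.

For which $f$ does it survive? When it fails, does the largest Bayes risk still determine the Chebyshev radius up to a constant factor? Does it help if every generator in $\mathcal B$ has $\pi$ as its stationary distribution? The ratio of the two values, which we call the \emph{minimax gap}, is trivially at most $n$. Similar ratios measure the benefit of randomization in robust combinatorial optimization \citep{MJC15}, but we know of no earlier bounds specific to reversible chains.

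We assume throughout that the $L_i$ share a symmetric, connected support. Our contributions are the following.
\begin{enumerate}
\item We characterize the strictly convex $f$ for which the identity always holds: they are those for which $s\mapsto f(e^s)$ is convex. Every other strictly convex $f$ has a counterexample with three states and two generators.
\item We find the exact worst-case gap for the $\alpha$-divergences with $0<\alpha\le1/2$. For the squared Hellinger distance it is $2$.
\item We construct games with unbounded gap for the Kullback--Leibler divergence, and for every superlinear $f$ that is regular in the sense of Definition \ref{def:regular}. We also prove an upper bound that matches the construction to within a factor of order $\log\log m$ on $m$ states.
\item We show that the lower bounds in (2) and (3) persist for uniform $\pi$ and doubly stochastic generators.
\end{enumerate}
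For the $\alpha$-divergences, with $K_\alpha:=1/(1-\alpha^{\alpha/(1-\alpha)})$, this gives the following picture.
\begin{center}
\begin{tabular}{lll}
\toprule
Order & Includes & Worst-case minimax gap\\
\midrule
$\alpha\le0$ & reverse Kullback--Leibler & $1$\\
$0<\alpha\le1/2$ & squared Hellinger & $K_\alpha$\\
$1/2<\alpha<1$ & & between $K_\alpha$ and $K_{1-\alpha}$\\
$\alpha\ge1$ & Kullback--Leibler, $\chi^2$ & $(\log m)^{1-o(1)}$ on at most $m$ states\\
\bottomrule
\end{tabular}
\end{center}

Section \ref{sec:prelim} defines the game and rewrites it in terms of fluxes. Section \ref{sec:main} states the results, together with two examples. All proofs are collected in Section \ref{sec:proofs}.

\subsection{Notations}

We write $\set n=\{1,\dots,n\}$, and $\mathcal S_n$ for the set of probability vectors on $\set n$. Logarithms are natural unless a base is shown. Constants, including those in $\mathcal O(\cdot)$, depend only on $f$ unless we say otherwise.

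\section{Preliminaries}\label{sec:prelim}

\subsection{Divergences, reversible generators and fluxes}

Throughout, $f:(0,\infty)\to[0,\infty)$ is convex and vanishes at $1$ and nowhere else. We set $f(0):=\lim_{t\downarrow0}f(t)\in(0,\infty]$. Thus $f$ decreases on $[0,1]$, increases on $[1,\infty)$, and $f(t)/t$ has a limit in $(0,\infty]$ as $t\to\infty$. The $\alpha$-divergence is generated by
\[
f_\alpha(t):=\frac{t^\alpha-\alpha t-(1-\alpha)}{\alpha(\alpha-1)},\qquad f_0(t):=t-1-\log t,\qquad f_1(t):=t\log t-t+1 .
\]

\begin{definition}[Regular functions]\label{def:regular}
We call $f$ \emph{regular} if $f(0)<\infty$, $f$ is twice continuously differentiable near $1$ with $f''(1)>0$, and there is $p\ge1$ such that
\begin{equation}\label{eq:doubling}
f(2t)\le 2^pf(t)\qquad\text{for all }t\ge2 .
\end{equation}
\end{definition}

Every $f_\alpha$ with $\alpha>0$ is regular.

Let $\mathcal E\subset\X\times\X$ be the edge set of a connected graph without loops, with each edge listed in both directions. We consider generators $L_1,\dots,L_n$ whose off-diagonal entries are positive exactly on $\mathcal E$. For a positive distribution $\pi$ and a generator $M$, the payoff of \citet{CW23} is
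\[
D_f(M\|L_i):=\sum_{(x,y)\in\mathcal E}\pi(x)L_i(x,y)\,f\!\left(\frac{M(x,y)}{L_i(x,y)}\right).
\]
Let $\mathcal R$ be the set of generators $M$ for which some positive distribution $\mu$ satisfies $\mu(x)M(x,y)=\mu(y)M(y,x)$ for all $x,y$. Deleting the rates of $M$ outside $\mathcal E$ preserves this property, so it makes no difference whether such rates are penalized.

We work with the \emph{fluxes} $\ell_i(x,y):=\pi(x)L_i(x,y)$ and $a(x,y):=\pi(x)M(x,y)$. Put
\[
d(s,t):=t f(s/t),\qquad D(a,\ell):=\sum_{e\in\mathcal E}d(a(e),\ell(e)),
\]
so that $D_f(M\|L_i)=D(a,\ell_i)$. The function $d$ is jointly convex and homogeneous of degree one, and
\begin{equation}\label{eq:down}
d(s,t)\le f(0)\,t\qquad\text{whenever }s\le t .
\end{equation}
Let $\A$ be the cone of all $a\in(0,\infty)^{\mathcal E}$ that have a \emph{potential}, that is, a function $u:\X\to\mathbb R$ with
\begin{equation}\label{eq:potential}
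a(y,x)=a(x,y)\,e^{u(x)-u(y)}\qquad\text{for all }(x,y)\in\mathcal E .
\end{equation}
This is detailed balance with $u=\log(\mu/\pi)$. When the graph is a single cycle, it says that the products of $a$ in the two directions agree, which is Kolmogorov's criterion.

The flux of any $M\in\mathcal R$ on $\mathcal E$ is a limit of elements of $\A$: add $\varepsilon e^{-u(x)}$ to $a(x,y)$. Hence all infima over $\mathcal R$ below may be taken over $\A$. Condition \eqref{eq:potential} is linear in $(\log a,u)$, so $\log\A$ is a vector space, as in \citet{WW21}. In particular, $\A$ is closed under entrywise weighted geometric means.

\subsection{The two-person game and its minimax gap}

By a \emph{game} we mean a choice of $(\X,\mathcal E,\pi,\{L_i\}_{i=1}^n)$ as above. It is \emph{doubly stochastic} if $\pi$ is uniform and each $L_i+I$ is a doubly stochastic matrix.

\begin{definition}[Minimax value, maximin value and minimax gap]
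The minimax and maximin values of a game are
\[
\Vu:=\inf_{M\in\mathcal R}\max_{i\in\set n}D_f(M\|L_i),\qquad
\Vl:=\max_{\mathbf w\in\mathcal S_n}\inf_{M\in\mathcal R}\sum_{i=1}^nw_iD_f(M\|L_i).
\]
We write $\Gamma_f(m)$ for the supremum of the gap $\Vu/\Vl$ over games with at most $m$ states and $\Vl>0$. We write $\Gamma_f^{\ds}(m)$ for the same supremum over doubly stochastic games.
\end{definition}

The maximum over $\mathbf w$ is attained, because an infimum of linear functions is upper semicontinuous. We have $\Vl\le\Vu\le n\Vl$, the second inequality by taking uniform weights. By convexity of $d$, neither value changes if the probabilist may use the convex hull of the $L_i$. A \emph{Nash equilibrium} is a saddle point $(M,\mathbf w)\in\mathcal R\times\mathcal S_n$ of $\sum_iw_iD_f(M\|L_i)$. One exists exactly when $\Vu=\Vl$ and the infimum defining $\Vu$ is attained.

The values depend only on the fluxes, and any positive vectors $\ell_1,\dots,\ell_n$ on $\mathcal E$ are the fluxes of a game. The following standard lemma identifies $\Vl$ with the value that Nature could secure by randomizing.

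\begin{lemma}[Randomized strategies of Nature]\label{lem:mixed}
We have $\Vl=\inf_A\max_i\E D(A,\ell_i)$, where $A$ ranges over the random elements of $\A$ that take finitely many values.
\end{lemma}

\section{Main results}\label{sec:main}

\subsection{Results on the minimax identity}

Our first result says exactly when the minimax identity extends to $\mathcal R$. It is proved in Section \ref{pf:char}.

\begin{theorem}[Characterization of the minimax identity]\label{thm:char}
Let $f$ be strictly convex. The following are equivalent.
\begin{enumerate}
\item\label{it:all} $\Vu=\Vl$ in every game.
\item\label{it:three} $\Vu=\Vl$ in every game with three states and two generators.
\item\label{it:convex} The function $s\mapsto f(e^s)$ is convex on $\mathbb R$.
\end{enumerate}
When these hold, every game has a Nash equilibrium.
\end{theorem}

\begin{rk}
Item \eqref{it:convex} forces $f(0)=\infty$, so the identity fails for every strictly convex $f$ that is finite at $0$. For $\alpha\le0$, the second derivative of $f_\alpha(e^s)$ is $(e^s-\alpha e^{\alpha s})/(1-\alpha)>0$. The identity therefore holds in all games for the $\alpha$-divergence if and only if $\alpha\le0$.
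\end{rk}

\begin{rk}[On the weights]
It matters that the weights in $D_f$ remain $\pi$. If they were replaced by Nature's own distribution $\mu$, the payoff would be jointly convex in $\mu$ and the symmetric matrix $\mu(x)M(x,y)$, and there would be no gap.
\end{rk}

The total variation distance is not covered by Theorem \ref{thm:char}, but it also has a gap on three states.

\begin{example}[Total variation and a Condorcet cycle]
Let $f(t)=|t-1|$ and $\X=\mathbb Z/3\mathbb Z$. For $i\in\X$, put $\ell_i(x,x+1)=1$ for $x\ne i$, and let the other four entries of $\ell_i$ equal $\delta\in(0,1)$. Changing $\ell_j(j,j+1)$ to $\delta^3$ gives an element of $\A$. Choosing $j$ uniformly shows that $\Vl\le4/3+\delta$.

Now take $a\in\A$. By symmetry, suppose that $a(0,1)$ is its smallest forward entry. Kolmogorov's criterion and the AM--GM inequality show that the backward entries sum to at least $3a(0,1)$. Hence
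\[
\tfrac12\big(D(a,\ell_1)+D(a,\ell_2)\big)\ge(1-\delta)+(1-a(0,1))+(3a(0,1)-3\delta)\ge2-4\delta .
\]
Letting $\delta\downarrow0$ gives $\Gamma_f(3)\ge3/2$.
\end{example}

\subsection{Results on divergences with a bounded gap}

For $0<\alpha<1$, the identity holds up to a factor that depends on neither $m$ nor $n$. Recall that $K_\alpha=1/(1-\alpha^{\alpha/(1-\alpha)})$. The proof is in Section \ref{pf:alpha}.

\begin{theorem}[The worst-case gap for $\alpha$-divergences]\label{thm:alpha}
If $0<\alpha\le1/2$, then
\[
\sup_m\Gamma_{f_\alpha}(m)=\sup_m\Gamma^{\ds}_{f_\alpha}(m)=K_\alpha .
\]
If $1/2<\alpha<1$, both suprema lie in $[K_\alpha,K_{1-\alpha}]$.
\end{theorem}

\begin{rk}
As $\alpha\downarrow0$ we have $K_\alpha\sim1/(\alpha\log(1/\alpha))$. The worst-case gap thus tends to infinity as $\alpha\downarrow0$, although it equals $1$ at $\alpha=0$.
\end{rk}

\begin{example}[Squared Hellinger distance]
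Let $f(t)=(\sqrt t-1)^2$. Consider a long cycle with forward flux $1$ and backward flux $1/8$, on which the probabilist raises one forward flux to $4$. To be reversible at bounded cost, Nature must bring some forward flux close to $0$. If this edge is random, the cost is close to $d(0,1)+d(1,4)=2$. If the probabilist knows the edge, the cost is at least about $d(0,4)=4$. Section \ref{pf:alpha} makes this precise.
\end{example}

\subsection{Results on divergences with an unbounded gap}

The next theorem is our main result. For regular $f$, the growth of $f$ at infinity decides whether the gap is bounded. The proof is in Section \ref{pf:log}.

\begin{theorem}[A nearly logarithmic gap]\label{thm:log}
Let $f$ be regular.
\begin{enumerate}
\item\label{it:linear} (Linear growth) If $\lim_{t\to\infty}f(t)/t<\infty$, then $\sup_m\Gamma_f(m)<\infty$.
\item\label{it:super} (Superlinear growth) If $\lim_{t\to\infty}f(t)/t=\infty$, there are $c_f,C_f>0$ such that, for all sufficiently large $m$,
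\[
c_f\,\frac{\log m}{(\log\log m)^2}\le\Gamma_f^{\ds}(m)\le\Gamma_f(m)\le C_f\,\frac{\log m}{\log\log m}.
\]
\end{enumerate}
Item \eqref{it:super} applies to $f_\alpha$ for every $\alpha\ge1$.
\end{theorem}

\begin{rk}
The lower bound rests on an asymmetry of the payoff. Lowering a flux has bounded cost by \eqref{eq:down}. When $f$ is superlinear, a generator can charge a fixed amount for exceeding a single tiny flux. We build many such tests on a Hamming graph. A potential that depends on a few random coordinates passes any given test with high probability. A potential that passes all of them must vary substantially across a constant fraction of the edges.
\end{rk}

\begin{rk}[What remains open]
We do not determine the power of $\log\log m$ in Theorem \ref{thm:log}, nor the exact constant in Theorem \ref{thm:alpha} for $1/2<\alpha<1$. The games with a large gap use many generators, as they must since $\Vu\le n\Vl$, and their rates have very different sizes.
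\end{rk}

\subsection{Reduction to doubly stochastic generators}

The lower bounds are first proved with no stationarity condition. The following proposition, proved in Section \ref{pf:ds}, transfers them to doubly stochastic games.

\begin{proposition}[Stationarity does not reduce the gap]\label{prop:ds}
Let $f$ be regular and $\varepsilon\in(0,1)$. Consider a game on $m$ states with $\Vu>0$, and let $\Phi\ge1$ satisfy $\sum_e\ell_i(e)\le\Phi$ for all $i$. There is a doubly stochastic game on $\mathcal O(m^3\Phi^2/\varepsilon^2)$ states whose gap is at least $\Vu/(\Vl+\varepsilon)$.
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:mixed}}

Let $v:=\inf_A\max_i\E D(A,\ell_i)$. For every $\mathbf w$ and $A$,
\[
\inf_{a\in\A}\sum_iw_iD(a,\ell_i)\le\sum_iw_i\E D(A,\ell_i)\le\max_i\E D(A,\ell_i),
\]
so $\Vl\le v$. Conversely, the convex hull of the vectors $(D(a,\ell_i))_{i=1}^n$, $a\in\A$, is disjoint from the open convex set $(-\infty,v)^n$. A separating functional has nonnegative coefficients, and we normalize it to $\mathbf w\in\mathcal S_n$. Then $\sum_iw_iD(a,\ell_i)\ge v$ for all $a\in\A$. \qed

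\subsection{Proof of Theorem \ref{thm:char}}\label{pf:char}

Write $F(s):=f(e^s)$, and assume \eqref{it:convex}. For $A$ as in Lemma \ref{lem:mixed}, the vector $g:=\exp(\E\log A)$ lies in $\A$. Jensen's inequality gives $D(g,\ell_i)\le\E D(A,\ell_i)$ for all $i$, which proves \eqref{it:all}. Since $F$ is convex, nonnegative and vanishes only at $0$, it tends to infinity at both ends. The continuous function $\max_iD(a,\ell_i)$ of $\log a$ therefore attains its minimum on the vector space $\log\A$, and a Nash equilibrium exists.

Clearly \eqref{it:all} implies \eqref{it:three}. Assume \eqref{it:three}, and fix $b>1$ and $c>0$. For $W>0$, define two fluxes on $\X=\{1,2,3\}$ by
\begin{gather*}
\ell_1(1,2)=\ell_2(2,3)=1,\qquad \ell_1(2,3)=\ell_2(1,2)=b,\\
\ell_i(2,1)=\ell_i(3,2)=\ell_i(1,3)=W,\qquad\ell_i(3,1)=W^3/c^2\qquad(i=1,2).
\end{gather*}
Call the four entries on the second line heavy. Put
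\[
\psi(t):=\tfrac12\big(d(t,1)+d(t,b)\big),\qquad\gamma:=\inf\{\psi(s)+\psi(t):\ s,t>0,\ st=c^2\}.
\]
If $st=c^2$, Nature may copy the heavy entries and set $(a(1,2),a(2,3))$ equal to $(s,t)$ or $(t,s)$ with equal probability. Both choices satisfy Kolmogorov's criterion. The expected payoff against either flux is $\psi(s)+\psi(t)$, so $\Vl\le\gamma$.

By \eqref{it:three}, there is $a_W\in\A$ whose two payoffs are at most $\gamma+1/W$. As $W\to\infty$, the ratio $a_W(e)/\ell_1(e)$ tends to $1$ for every heavy entry $e$, and the other two entries stay bounded. Along a subsequence, $(a_W(1,2),a_W(2,3))$ converges to some $(s,t)$. Kolmogorov's criterion gives $st=c^2$, and by continuity
\[
d(s,1)+d(t,b)\le\gamma,\qquad d(s,b)+d(t,1)\le\gamma .
\]
The average of the left sides is $\psi(s)+\psi(t)\ge\gamma$. Both inequalities are therefore equalities, and
\[
d(s,1)-d(s,b)=d(t,1)-d(t,b).
\]
The function $t\mapsto d(t,1)-d(t,b)$ has right derivative $f'_+(t)-f'_+(t/b)$, which is positive by strict convexity. Hence $s=t=c$ and $\gamma=2\psi(c)$.

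Since $c$ was arbitrary, $2\psi(\sqrt{st})\le\psi(s)+\psi(t)$ for all $s,t>0$. Letting $b\downarrow1$ gives the same inequality for $f$. Thus the continuous function $F$ is midpoint convex, and so convex. \qed

\subsection{Proof of Theorem \ref{thm:alpha}}\label{pf:alpha}

Put $\beta:=1-\alpha$. Multiplying $f_\alpha$ by $\alpha\beta$ does not change the gap, so we may take
\[
d(a,b)=\alpha a+\beta b-a^\alpha b^\beta .
\]
Direct expansion gives
\begin{equation}\label{eq:threepoint}
d(a,b)=d(a,c)+d(c,b)+(c^\alpha-a^\alpha)(b^\beta-c^\beta).
\end{equation}

\begin{lemma}\label{lem:triangle}
For all $a,b,c>0$, we have $d(a,b)\le K_{\min\{\alpha,\beta\}}\big(d(a,c)+d(c,b)\big)$.
\end{lemma}

\begin{proof}
Exchanging $\alpha$ and $\beta$ exchanges the arguments of $d$, so we may assume $\alpha\le1/2$. By homogeneity, assume $c=1$. Let
\[
q:=1/\alpha\ge2,\qquad\theta:=q^{1/(q-1)}-1>0,\qquad\phi(z):=\alpha\max\{z,0\}^q+\beta-z\quad(z\in\mathbb R).
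\]
Then $K_\alpha=1+1/\theta$, $\phi(1+\theta)=\phi(0)$ and $d(a,1)=\phi(a^\alpha)$.

We have $\phi(1)=\phi'(1)=0$, and $\phi''(z)=(q-1)z^{q-2}\mathbf 1_{\{z>0\}}$ for $z\ne0$ is nondecreasing. Therefore $\phi(1+s)=s^2Q(s)$, where $Q(s):=\int_0^1(1-r)\phi''(1+rs)\,dr$ is nondecreasing on $\mathbb R$. For every $s\le1$,
\[
\phi(1+\theta s)\le s^2\theta^2Q(\theta)=s^2\phi(1+\theta)=s^2\phi(0)=s^2Q(-1)\le\phi(1-s).
\]
Young's inequality $zb^\beta\le\alpha\max\{z,0\}^q+\beta b$ can be rewritten as
\[
(z-1)(b^\beta-1)\le\phi(z)+d(1,b).
\]
Taking $s=1-a^\alpha$ and $z=1+\theta s$ yields
\[
\theta(1-a^\alpha)(b^\beta-1)\le d(a,1)+d(1,b).
\]
Substituting this into \eqref{eq:threepoint} proves the lemma.
\end{proof}

\subsubsection*{The upper bound}
Let $A$ be as in Lemma \ref{lem:mixed}, and put $c(e):=(\E A(e)^\alpha)^{1/\alpha}$. This vector need not lie in $\A$. The last term of \eqref{eq:threepoint} has mean zero, so
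\[
\E D(A,\ell_i)=\E D(A,c)+D(c,\ell_i),
\]
which is a form of the identity of \citet{S69}. Choose a value $a$ of $A$ with $D(a,c)\le\E D(A,c)$. By Lemma \ref{lem:triangle}, for every $i$,
\[
D(a,\ell_i)\le K_{\min\{\alpha,\beta\}}\big(D(a,c)+D(c,\ell_i)\big)\le K_{\min\{\alpha,\beta\}}\,\E D(A,\ell_i).
\]
Lemma \ref{lem:mixed} now gives $\Vu\le K_{\min\{\alpha,\beta\}}\Vl$.

\subsubsection*{The lower bound}
Let $b:=\alpha^{-1/\beta}$ and $\X:=\mathbb Z/N\mathbb Z$ with $N\ge3$. For $i\in\X$, put
\[
\ell_i(x+1,x):=\tfrac18\ \text{ for all }x,\qquad\ell_i(x,x+1):=1\ \text{ for }x\ne i,\qquad\ell_i(i,i+1):=b .
\]
Let $A$ have all backward entries equal to $1/8$. Let its forward entries equal $1$, except for one uniformly chosen entry equal to $8^{-N}$. Then $A\in\A$, and by \eqref{eq:down},
\begin{equation}\label{eq:cyclemixed}
\Vl\le d(0,1)+d(1,b)+d(0,b)/N .
\end{equation}

Suppose that $a\in\A$ has $\max_iD(a,\ell_i)\le d(0,b)$. There is then $R\ge1$, depending only on $\alpha$, such that every entry of $a$ is at most $R$, and all but at most $R$ states $x$ satisfy both $a(x,x+1)\ge1/2$ and $a(x+1,x)\le1/4$.

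The ratios $a(x,x+1)/a(x+1,x)$ have product $1$, and all but at most $R$ of them are at least $2$. For $N>R$, one of them is therefore at most $2^{-(N-R)/R}$. Thus some $j$ has $a(j,j+1)\le\varepsilon_N:=R\,2^{-(N-R)/R}$. For large $N$ this gives $D(a,\ell_j)\ge d(\varepsilon_N,b)$, and it follows that $\liminf_{N\to\infty}\Vu\ge d(0,b)$. Together with \eqref{eq:cyclemixed},
\[
\liminf_{N\to\infty}\frac{\Vu}{\Vl}\ge\frac{d(0,b)}{d(0,1)+d(1,b)}=\frac{\beta b}{1+\beta b-b^\beta}=\frac{1}{1-1/(\alpha b)}=K_\alpha .
\]
Proposition \ref{prop:ds}, with $\varepsilon\downarrow0$ for each $N$, gives the same lower bound for doubly stochastic games. \qed

\subsection{Proof of Theorem \ref{thm:log}}\label{pf:log}

Let $H(a,b):=(\sqrt a-\sqrt b)^2$, extended to vectors by summation. It satisfies $H(a,b)\le2H(a,c)+2H(b,c)$. Since $f$ is regular, $f(t)/(\sqrt t-1)^2$ extends to a positive continuous function on $[0,\infty)$. Its limit at infinity is $\lim f(t)/t>0$. Hence there is $C\ge1$ with
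\begin{equation}\label{eq:compare}
H(a,b)\le C\,d(a,b)\ \text{ for all }a,b>0,\qquad d(a,b)\le C\,H(a,b)\ \text{ if }a\le8b .
\end{equation}
If $\lim f(t)/t<\infty$, we can choose $C$ so that the second inequality also holds for all $a,b$. Theorem \ref{thm:alpha} with $\alpha=1/2$ then gives $\Gamma_f(m)\le2C^2$. This proves item \eqref{it:linear}.

From now on, $f(t)/t\to\infty$. We prove a combinatorial lemma, use it for the lower bound, and then prove the upper bound.

\subsubsection{Rising pairs in the Hamming graph}

Let $N\ge2$ and $U:=\set{8N}^N$. Two points of $U$ form a \emph{Hamming edge} if they differ in exactly one coordinate. Call $(s,t)\in U^2$ a \emph{rising pair} if $s\le t$ in every coordinate, with strict inequality in at least $N/2$ coordinates.

\begin{lemma}\label{lem:rising}
Color $U$ with any number of colors, so that at most a fraction $1/8$ of the Hamming edges have endpoints of different colors. Then the two points of some rising pair have the same color.
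\end{lemma}

\begin{proof}
A $j$-line is a set of $8N$ points that agree outside coordinate $j$. Call $x$ \emph{$j$-typical} if at least $4N$ points of its $j$-line have the color of $x$. If $x$ is not $j$-typical, more than half of the other points of that line have a different color. For uniform $x\in U$ and $j\in\set N$, the probability that $x$ is not $j$-typical is therefore at most $1/4$.

Define a color-preserving permutation $\rho_j$ of $U$ as follows. On each $j$-line, take each color class with at least $4N$ points. Send every point of the class to the next higher one, and send the highest to the lowest. Fix all other points. Each line has at most two such classes, so $\rho_j$ lowers coordinate $j$ for at most a fraction $1/(4N)$ of $U$. It strictly raises coordinate $j$ for every other $j$-typical point.

Let $X_0$ be uniform on $U$, and put $X_j:=\rho_j(X_{j-1})$ for $j\in\set N$. Each $X_j$ is uniform and has the color of $X_0$. The expected number of $j$ for which $X_{j-1}$ is not $j$-typical is at most $N/4$. This number therefore exceeds $N/2$ with probability at most $1/2$. The probability that some step lowers a coordinate is at most $1/4$. With probability at least $1/4$ neither event occurs, and then $(X_0,X_N)$ is a rising pair.
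\end{proof}

\subsubsection{The lower bound}

List the rising pairs as $(s_i,t_i)$, $i\in\set n$. Let $\sigma$ be the reciprocal of the number of unordered Hamming edges, and let $c:=1/(nN)$. By superlinearity, there is $T>1$ with
\begin{equation}\label{eq:T}
d(c,c/T)=c\,f(T)/T=1 ,
\end{equation}
and $T\to\infty$ as $N\to\infty$.

The state space is $U\cup\{z_1,\dots,z_n\}$. The graph consists of the Hamming edges and the edges $\{s_j,z_j\}$ and $\{z_j,t_j\}$ for $j\in\set n$. There is one flux $\ell_i$ for each rising pair. It equals $\sigma$ in both directions of every Hamming edge, and for $j\in\set n$,
\[
\ell_i(s_j,z_j)=\ell_i(z_j,t_j)=1,\qquad\ell_i(t_j,z_j)=\frac1c,\qquad
\ell_i(z_j,s_j)=\begin{cases}c&\text{if }j\ne i,\\ c/T&\text{if }j=i.\end{cases}
\]
For $a\in\A$ with potential $u$, two applications of \eqref{eq:potential} give
\begin{equation}\label{eq:test}
a(z_j,s_j)=\frac{a(s_j,z_j)\,a(z_j,t_j)}{a(t_j,z_j)}\,e^{u(s_j)-u(t_j)} .
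\end{equation}

\smallskip\noindent\emph{Step 1: the maximin value is small.}
Sample $J:=\lceil\log_2N\rceil$ coordinates independently and uniformly, and let $\mathcal J$ be the set of those sampled. Put
\[
u(x):=(\log T)\sum_{k\in\mathcal J}x_k\quad(x\in U),\qquad u(z_j):=u(t_j)-\log c .
\]
Set $A(x,y):=\sigma$ on Hamming edges with $x\le y$, and set $A(s_j,z_j):=A(z_j,t_j):=1$. Define the reversed entries by \eqref{eq:potential}. Then $A\in\A$, and
\[
A(t_j,z_j)=1/c,\qquad A(z_j,s_j)=c\,e^{u(s_j)-u(t_j)}\le c .
\]

Fix $i$. A Hamming edge costs nothing unless its direction is in $\mathcal J$, which has probability at most $J/N$. In that case it costs at most $f(0)\sigma$, by \eqref{eq:down}. The only other entries with a cost are the $(z_j,s_j)$, and those with $j\ne i$ cost at most $f(0)c$ each.

If $s_i$ and $t_i$ differ in a coordinate of $\mathcal J$, then $A(z_i,s_i)\le c/T$, so this entry also costs at most $f(0)c$. Otherwise it costs $1$, by \eqref{eq:T}. The latter event has probability at most $2^{-J}\le1/N$. By Lemma \ref{lem:mixed},
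\begin{equation}\label{eq:small}
\Vl\le\frac{f(0)J}{N}+f(0)nc+\frac1N=\mathcal O\!\left(\frac{\log N}{N}\right).
\end{equation}

\smallskip\noindent\emph{Step 2: the minimax value is bounded below.}
Let $\eta:=\min\{f(1/2),f(2)\}$, so that $d(a,b)\ge\eta b$ whenever $a/b\notin(1/2,2)$. Suppose that $a\in\A$, with potential $u$, satisfies $\max_iD(a,\ell_i)\le\eta/16$. For every $j$, the entries $a(s_j,z_j)$, $a(z_j,t_j)$ and $a(t_j,z_j)$ are then within a factor $2$ of $1$, $1$ and $1/c$ respectively.

Call a Hamming edge $\{x,y\}$ steep if $|u(x)-u(y)|\ge\log4$. One of the two fluxes of a steep edge lies outside $(\sigma/2,2\sigma)$, so the edge costs at least $\eta\sigma$. Hence at most a fraction $1/16$ of the Hamming edges are steep.

Give $x\in U$ the color $\lfloor\tau+u(x)/(16\log4)\rfloor$, with $\tau$ uniform on $[0,1]$. The endpoints of an edge that is not steep receive different colors with probability at most $1/16$. Lemma \ref{lem:rising} therefore applies for some $\tau$, and gives an $i$ with $|u(s_i)-u(t_i)|\le16\log4$. By \eqref{eq:test},
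\[
a(z_i,s_i)\ge\frac c8\cdot4^{-16}=2^{-35}c .
\]
For large $N$ we have $2^{-35}T\ge2$. Using \eqref{eq:T}, and then \eqref{eq:doubling} repeatedly,
\[
D(a,\ell_i)\ge\frac cT\,f(2^{-35}T)=\frac{f(2^{-35}T)}{f(T)}\ge2^{-35p}.
\]
We conclude that, for all large $N$,
\begin{equation}\label{eq:large}
\Vu\ge\min\{\eta/16,\,2^{-35p}\}.
\end{equation}

\smallskip\noindent\emph{Step 3: counting states.}
We have $n\le(8N)^{2N}$. The game has $(8N)^N+n$ states, and each $\ell_i$ has total mass at most $2+n(3+nN)$. Apply Proposition \ref{prop:ds} with $\varepsilon=1/N$. By \eqref{eq:small} and \eqref{eq:large}, we obtain a doubly stochastic game whose gap is at least a constant multiple of $N/\log N$. It has at most $N^{C_1N}$ states, for a constant $C_1$. Given a large $m$, take the largest $N$ with $N^{C_1N}\le m$. This $N$ has order $\log m/\log\log m$, which proves the lower bound.

\subsubsection{The upper bound}

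\begin{lemma}\label{lem:pointwise}
There is a constant $C_2$ such that, for all $a,b,c,g>0$ and $\lambda\ge1$ with $g\le\lambda a$,
\[
d(g,b)\le C_2\Big(d(g,c)+\lambda^p\big(d(a,b)+H(b,c)\big)\Big).
\]
\end{lemma}

\begin{proof}
If $g\le8b$, then \eqref{eq:compare} gives $d(g,b)\le CH(g,b)\le2C^2d(g,c)+2CH(b,c)$.

Suppose that $g>8b$ and $c\le2b$. The function $d(g,\cdot)$ is convex, nonnegative and zero at $g$, so it is nonincreasing on $(0,g]$. With \eqref{eq:doubling}, this gives
\[
d(g,b)\le2^{p-1}d(g,2b)\le2^{p-1}d(g,c).
\]

Finally, suppose that $g>8b$ and $c>2b$. Then $H(b,c)\ge(\sqrt2-1)^2b\ge b/6$. By \eqref{eq:doubling}, $f(\lambda t)\le(2\lambda)^pf(t)$ for $t\ge2$. Therefore
\[
d(g,b)\le b\,f\big(\lambda\max\{a/b,2\}\big)\le(2\lambda)^p\big(d(a,b)+6f(2)H(b,c)\big).\qedhere
\]
\end{proof}

We now round a randomized strategy of Nature to a deterministic one. The union bound is in the spirit of \citet{RT87}. We use geometric means because they preserve reversibility.

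Let $A$ be as in Lemma \ref{lem:mixed}, and put $v:=\max_i\E D(A,\ell_i)$ and $\bar a:=\E A$. By Jensen's inequality and \eqref{eq:compare}, for every $i$,
\begin{equation}\label{eq:moments}
D(\bar a,\ell_i)\le v,\qquad H(\ell_i,\ell_1)\le2\E H(A,\ell_i)+2\E H(A,\ell_1)\le4Cv .
\end{equation}
Let $k$ be the least positive integer with $k^{k/p}>2m^2$, so that $k=\mathcal O(\log m/\log\log m)$. Put $\lambda:=k^{1/p}$. Let $G\in\A$ be the entrywise geometric mean of $k$ independent copies $A_1,\dots,A_k$ of $A$.

By independence, $\E[G(e)^k]=\bar a(e)^k$. Markov's inequality and a union bound give
\[
\mathbb P\big(G(e)>\lambda\bar a(e)\text{ for some }e\in\mathcal E\big)\le m^2\lambda^{-k}<\tfrac12 .
\]
Also, $G(e)$ lies between the smallest and the largest of the $A_j(e)$. By convexity and nonnegativity of $d$, we get $D(G,\ell_1)\le\sum_jD(A_j,\ell_1)$. Hence $D(G,\ell_1)>2kv$ has probability at most $1/2$.

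Some value $g$ of $G$ therefore satisfies both $g\le\lambda\bar a$ entrywise and $D(g,\ell_1)\le2kv$. Apply Lemma \ref{lem:pointwise} on each edge with $(a,b,c)=(\bar a(e),\ell_i(e),\ell_1(e))$, and sum. By \eqref{eq:moments},
\[
D(g,\ell_i)\le C_2(3+4C)\,kv\qquad\text{for every }i .
\]
Lemma \ref{lem:mixed} gives $\Vu\le C_2(3+4C)\,k\,\Vl$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:ds}}\label{pf:ds}

We place many copies of the game in series and send one large current through them. The current balances the fluxes in each copy, and Nature pays to interrupt it only once.

\subsubsection*{The construction}
By regularity, there is $\kappa\ge1$ with $f(t)\le\kappa(t-1)^2$ on $[0,2]$. In particular, $f(0)\le\kappa$. Put
\[
\delta:=\frac{\varepsilon}{8\kappa m},\qquad W:=\frac{8\kappa m\Phi^2}{\varepsilon},\qquad S:=\left\lceil\frac{4\kappa(mW+1)}{\varepsilon}\right\rceil .
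\]
The net outflow $\partial_i(x):=\sum_{y\ne x}(\ell_i(x,y)-\ell_i(y,x))$ satisfies $\sum_x\partial_i(x)=0$ and $|\partial_i(x)|\le\Phi\le W/2$.

The new state space is $(\X\times\set S)\cup\{h_0,\dots,h_S\}$, which has $\mathcal O(m^3\Phi^2/\varepsilon^2)$ elements. There is one flux $\ell_{\mathbf i}$ for each $\mathbf i=(i_1,\dots,i_S)\in\set n^S$. On the copy $\X\times\{r\}$ it equals $\ell_{i_r}$. For $x\in\X$ and $r\in\set S$, we add the entries
\begin{gather*}
\ell_{\mathbf i}(h_{r-1},(x,r)):=W+\delta+\partial_{i_r}(x),\qquad\ell_{\mathbf i}((x,r),h_r):=W+\delta,\\
\ell_{\mathbf i}(h_S,h_0):=mW+\delta,
\end{gather*}
and give the reversal of each of them the value $\delta$. Call the edges on the first line ascending.

All these fluxes have the same symmetric, connected support. Inflow equals outflow at every state, so with uniform $\pi$ the corresponding generators have zero column sums. Multiplying all fluxes by a small constant makes the game doubly stochastic. This multiplies both values by that constant, so it suffices to estimate the values $\Vu'$ and $\Vl'$ before scaling.

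\subsubsection*{The minimax value}
A flux with a potential restricts to a flux with a potential on each copy. The probabilist can choose $i_r$ to be a best reply on copy $r$. The other edges have nonnegative cost, so $\Vu'\ge S\,\Vu$.

\subsubsection*{The maximin value}
By Lemma \ref{lem:mixed}, choose a random $A\in\A$, with potential $u$, such that $\max_i\E D(A,\ell_i)\le\Vl+\varepsilon/4$. Use $A$ on every copy. For a large $\Lambda>0$, extend the potential by
\[
u'(h_r):=2r\Lambda,\qquad u'(x,r):=u(x)+(2r-1)\Lambda .
\]
Assign flux $W+\delta$ to every ascending edge and flux $\delta$ to $(h_0,h_S)$. Define their reversals by \eqref{eq:potential}. If $\Lambda$ is large enough, all these reversals have flux at most $\delta$.

Fix $\mathbf i$. For each $r$, the contributions to the expected payoff are as follows.
\begin{itemize}
\item The edges inside copy $r$ cost at most $\Vl+\varepsilon/4$.
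\item The $2m$ reversed ascending edges cost at most $2m\kappa\delta=\varepsilon/4$ in total, by \eqref{eq:down}.
\item Each edge $(h_{r-1},(x,r))$ has $\ell_{\mathbf i}\ge(W+\delta)/2$, and so costs at most $2\kappa\Phi^2/W=\varepsilon/(4m)$. There are $m$ such edges.
\item The edges $((x,r),h_r)$ cost nothing.
\end{itemize}
Finally, $(h_0,h_S)$ costs nothing, and $(h_S,h_0)$ costs at most $\kappa(mW+\delta)\le S\varepsilon/4$. By Lemma \ref{lem:mixed}, $\Vl'\le S(\Vl+\varepsilon)$, and so $\Vu'/\Vl'\ge\Vu/(\Vl+\varepsilon)$. \qed

\end{document}
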